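# Bounded Multilevel Monte Carlo for Exactly Truthful Combinatorial Auctions with Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex rounding gives truthful-in-expectation $(1-1/e)$-approximate mechanisms for combinatorial auctions and public projects when valuations are sums of matroid rank functions. These mechanisms ask bidders for exact expected values of lotteries, which can be #P-hard to compute. With ordinary value queries, the known implementation is only approximately truthful, and the known exactly truthful mechanisms lose a polynomial factor in welfare. We close this gap. For both problems we give a $(1-1/e)$-approximate mechanism that is exactly truthful in expectation, uses only value queries, and runs in expected polynomial time. We randomize the horizon of the inner optimization by Multilevel Monte Carlo (MLMC). Because the expected cost is logarithmic in the largest horizon, that horizon can be exponential, and the bias then vanishes. A leave-one-out control variate and a smoothly truncated solver make the MLMC correction small on every run, so the estimate is itself a lottery from which an outcome can be drawn.

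## 1 Introduction

A central question in algorithmic mechanism design is whether incentive constraints make approximation harder. Its standard test case is the combinatorial auction, in which $m$ items are divided among $n$ bidders. The most basic access to a valuation is the *value query*, which returns the value of one bundle. For submodular valuations, polynomially many such queries yield a $1-1/e$ fraction of the optimal welfare if incentives are ignored (Vondrák, 2008). They yield no constant fraction if truthfulness in expectation is required (Dughmi and Vondrák, 2011).

The main positive result concerns *matroid rank sums*, a class that contains coverage functions and weighted matroid rank functions. Dughmi, Roughgarden and Yan (2011) found a family of lotteries on which expected welfare is concave. Optimizing exactly over this family gives a truthful-in-expectation mechanism with ratio $1-1/e$. Dughmi (2011) did the same for combinatorial public projects. Both mechanisms use *lottery-value queries*, which return the exact expected value of a random bundle. These are easy for explicit coverage functions. For a graphic matroid, however, two such queries determine two-terminal network reliability, which is #P-hard (Valiant, 1979).

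Dughmi, Roughgarden, Vondrák and Yan (2011) gave a value-query implementation of the auction, but it is only approximately truthful. To our knowledge, it has remained open whether value queries allow any constant ratio with exact truthfulness for this class.

The obstacle is sampling error. Truthfulness of these mechanisms rests on drawing from the optimal lottery exactly, whereas $H$ sampled bundles locate it only to within about $H^{-1/2}$. Refining the solution on demand does not help. A refinement of cost $H$ is then needed with probability about $H^{-1/2}$, so the expected cost is dominated by exponentially long runs.

Our starting point is the critic of Naskar and Aggarwal (2026), designed for constrained reinforcement learning. It adds to a short base run of an optimizer one reweighted correction from a run of random length. The result has the bias of the longest run, of length $H_{\max}$, at an expected cost logarithmic in $H_{\max}$. In an auction the sample space is finite, so we can afford an $H_{\max}$ that exhausts it and leaves no bias. Their correction can be very large, however. That is harmless in a gradient step, but here it would produce negative probabilities. We therefore construct a correction that is bounded on every run.

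**Table 1.** Polynomial-time mechanisms for matroid rank sums. Running times may be in expectation.

| Reference | Problem | Queries | Truthfulness | Welfare ratio |
|---|---|---|---|---|
| Dobzinski et al. (2005) | Auctions | Value | Exact | $\Omega(m^{-1/2})$ |
| Qiu and Weinberg (2024) | Auctions | Value | Exact | $\Omega(\sqrt{\log m/m})$ |
| Schapira and Singer (2008) | Projects | Value | Exact | $\Omega(m^{-1/2})$ |
| Dughmi, Roughgarden, Yan (2011) | Auctions | Lottery-value | Exact | $1-1/e$ |
| Dughmi (2011) | Projects | Lottery-value | Exact | $1-1/e$ |
| Dughmi, Roughgarden, Vondrák, Yan (2011) | Auctions | Value | Approximate | $1-1/e-o(1)$ |
| **This work** | **Both** | **Value** | **Exact** | $1-1/e$ |

We make two contributions.

- **Exact Truthfulness with Value Queries:** We obtain the ratio $1-1/e$ for auctions and for public projects, with no error in the incentive constraints (Theorem 1).
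- **A Bounded Unbiased Estimator of an Optimizer:** For a regularized convex average of $M$ smooth functions, we estimate a smooth function of the minimizer without bias, in expected time polynomial in $\ln M$. The estimate always lies within a prescribed distance of the convex hull of that function's range. The individual summands need not be convex (Theorem 2).

### 1.1 Related Works

**Truthful Combinatorial Auctions:** Our rounding schemes, their concavity, and the sampled VCG payments come from Dughmi, Roughgarden and Yan (2011) and Dughmi (2011). So does the idea of perturbing the lottery to make welfare strongly concave. With demand queries, a loss polynomial in $\log\log m$ is achievable for larger valuation classes (Assadi et al., 2021), but demand queries are NP-hard already for coverage functions.

**MLMC over Optimization Horizons:** MLMC (Giles, 2008) gives unbiased estimators when its level is randomized (Rhee and Glynn, 2015). Blanchet and Glynn (2015) applied this to sample-average optimizers, and Asi et al. (2021) to stochastic gradient descent. Naskar and Aggarwal (2026) nest it over a trajectory-level estimator. We use their outer layer, including its base horizon and its telescoping of function outputs in place of parameters. These works control moments of the correction. We need a sure bound, a stronger requirement that cannot be met in general (Jacob and Thiery, 2015). Our control variate is the linear term of the infinitesimal jackknife (see Giordano et al., 2019).

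**Bernoulli Factories:** Nacu and Peres (2005) simulate a $C^2$ function of one unknown coin with a number of tosses whose tail is $O(1/H)$. Łatuszyński et al. (2011) explain such constructions through reverse martingales. Our bounded correction rests on the same second-order cancellation. Dughmi et al. (2017) brought Bernoulli factories into mechanism design, obtaining exact Bayesian incentive compatibility by sampling from Gibbs distributions. Our target has no closed form, and we require truthfulness against every profile of the other bidders.

## 2 Problem Setup

Each of $n$ bidders has a valuation $v_i:2^{[m]}\to\mathbb Q_{\ge0}$, accessed by value queries. In a *combinatorial auction*, an outcome gives disjoint bundles to the bidders. In a *combinatorial public project*, an outcome is one set of at most $k$ items shared by all, where $1\le k\le m$. Welfare is the sum of the bidders' values, and OPT is its maximum. "Polynomial" means polynomial in $n$, $m$ and the bit length of the values.

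For $S\subseteq[m]$, define the $m\times m$ matrix
$$\Delta_Sv(e,e'):=v(S\cup\{e,e'\})-v(S\cup\{e\})-v(S\cup\{e'\})+v(S).$$

**Assumption 1 (Valuations).** Each $v_i$ is monotone and submodular, $v_i(\emptyset)=0$, and $\Delta_Sv_i\preceq0$ for every $S$.

Matroid rank sums, meaning nonnegative combinations of matroid rank functions, satisfy this assumption (Lemma 4).

**Definition 1 (Truthfulness in Expectation).** A mechanism maps reported valuations to a random outcome and random payments. It is truthful in expectation if, for all reports of the others, each bidder maximizes expected value minus expected payment by reporting truthfully.

### 2.1 Convex Rounding

Let $\mathcal X:=\{y\in\mathbb R^c_{\ge0}:\sum_ly_l\le1\}^b$, a polytope of dimension $d=bc$. A point $x\in\mathcal X$ specifies probability vectors $p(x)=(p_1(x),\dots,p_T(x))$ on $q$ symbols. Each *slot* $t\in[T]$ independently draws a symbol $z_t\sim p_t(x)$, and the word $z\in[q]^T$ determines an outcome. We also fix a *fallback lottery* and constants $\gamma,\varepsilon,\nu,V$.

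- **Auctions.** Take $b=T=m$, $c=n$ and $q=n+1$. Slot $e$ gives item $e$ to bidder $i$ with probability $1-\exp(-\alpha-x_{ei})$, where $\alpha=1/(8n^2)$, and otherwise leaves it unsold. The fallback gives all items to a uniformly random bidder. Set $\gamma=\alpha/2$, $\varepsilon=\alpha/4$, $\nu=n$ and $V=\sum_iv_i([m])$.
- **Public projects.** Take $b=1$, $c=m$, $T=k$ and $q=m+1$. Each slot names item $e$ with probability $\gamma+(1-(m+1)\gamma)x_e$, and otherwise names nothing. The outcome is the set of named items. The fallback is a uniformly random singleton. Set $\varepsilon=1/(16k)$, $\gamma=\varepsilon/(m+1)$, $\nu=m$ and $V=\sum_{i,e}v_i(\{e\})$.

In both cases $V\ge\mathrm{OPT}$, and the fallback has expected welfare $V/\nu$. Let $u(z)\in[0,1]$ be the welfare of $z$ divided by $V$, with $u\equiv0$ if $V=0$. Put
$$W(x):=\mathbb E_{z\sim p(x)}[u(z)].$$

### 2.2 The Regularized Range

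Let $\ell_1,\dots,\ell_\Gamma$, with $\Gamma=b(c+1)$, be the slacks of $\mathcal X$. These are the coordinates and, for each block, one minus its sum. Define
$$R(x):=\frac1\Gamma\sum_{l=1}^\Gamma\sqrt{\ell_l(x)}\in[0,1].$$
The lottery $\Lambda(x)$ draws $z\sim p(x)$ with probability $1-\varepsilon$. It uses the fallback with probability $\varepsilon(1+R(x))/4$, and otherwise selects the empty outcome. The family $\{\Lambda(x)\}$ does not depend on the reports. The expected welfare of $\Lambda(x)$ is
$$(1-\varepsilon)V\,[\,W(x)+\lambda R(x)+\lambda\,],\qquad\lambda:=\frac{\varepsilon}{4\nu(1-\varepsilon)}.\tag{1}$$
Let $x^*$ maximize $W+\lambda R$ on $\mathcal X$. Our task is to draw an outcome $O$ exactly from $\Lambda(x^*)$. Bidder $i$ then pays
$$\sum_{i'\ne i}v_{i'}(O^{-i})-\sum_{i'\ne i}v_{i'}(O),\tag{2}$$
where $O^{-i}$ comes from an independent run with $v_i$ replaced by zero.

## 3 Algorithm

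We write $W$ as a finite average of smooth functions, define a solver for subsamples of that average, and randomize the subsample size. Pseudocode is in Appendix A.

Let $\sigma:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and equal $630\int_0^yt^4(1-t)^4\,dt$ at $y\in[0,1]$. It is $C^4$.

### 3.1 Smooth Samples

Let $B=\lceil12T/\gamma\rceil$. For a probability vector $\pi\in\mathbb R^q$ with entries at least $\gamma/2$, put $c_a=\pi_1+\dots+\pi_a$ and $c_0=0$. For $a\in[q]$ and $y\in[B]$, define
$$\beta_a(\pi,y):=\sigma(y-Bc_{a-1})\,\sigma(Bc_a-y),\qquad\psi_a(\pi,y):=\frac{B\pi_a\,\beta_a(\pi,y)}{\sum_{y'\in[B]}\beta_a(\pi,y')}.$$
This is inverse-transform sampling with a weight that fades to zero at the thresholds. For $\xi\in\Xi:=[B]^T$, set
$$f(x;\xi):=-\sum_{z\in[q]^T}u(z)\prod_{t=1}^T\psi_{z_t}(p_t(x),\xi_t).\tag{3}$$
At most one summand is nonzero. We complete the specification with
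$$D:=\operatorname{int}\mathcal X,\qquad r:=-\lambda R,\qquad g(x):=\Big(p(x),\frac{1+R(x)}4\Big).\tag{4}$$

The rest of this section applies to any $(f,r,g,D)$ satisfying the assumptions of Section 4. There $\kappa$ is a size parameter, $x_0$ minimizes $r$, and $M=|\Xi|$.

### 3.2 Vanilla Solver

Set $J=800\kappa^4$, $\rho=1/(24\kappa^2)$ and $s=12\kappa^3$. For weights $w$ in $\mathcal W:=\{w\in\mathbb R^\Xi:\|w\|_1<2\}$ and $0\le j\le J$, define
$$G_j(x;w):=r(x)+\frac jJ\sum_\xi w_\xi f(x;\xi).$$
A subsample need not give a convex objective. We therefore monitor curvature through
$$N(Q):=\frac{3\kappa I-Q}{3\kappa-1/(2\kappa)},\qquad\Theta(Q):=\operatorname{tr}\big[N(Q)^{2s}\big].$$

Start at $x_0$. For $j=0,\dots,J-1$, compute $\theta_j:=\Theta(\nabla^2G_j(x_j;w))$. If $\theta_j\ge1$, abort and output $A(w):=g(x_0)$. Otherwise let $x_{j+1}$ minimize $G_{j+1}(\cdot;w)$ on the closed ball $\mathbb B(x_j,\rho)$. If there is no abort, output
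$$A(w):=g(x_0)+\chi\,[g(x_J)-g(x_0)],\qquad\chi:=\prod_{j<J}\sigma(2-4\theta_j).\tag{5}$$
The factor $\chi$ reaches zero before an abort can occur, so aborts create no discontinuity.

### 3.3 Bounded MLMC Estimator

Draw $\xi_1,\xi_2,\dots$ from $\Xi$ uniformly **without replacement**, and let $w_h$ be the uniform distribution on the first $h$ draws. Fix a base horizon $H_0\le M$. Independently of the draws, go through $h=H_0+1,\dots,M$ and stop at $h$ with probability $1/h$. Call the stopping index $H$, with $H=\infty$ if there is no stop. Then
$$\mathbb P(H=h)=\frac{H_0}{h(h-1)},\qquad H_0<h\le M.\tag{6}$$
Writing $A'$ for the derivative of $A$, define
$$Z_h:=A(w_h)-A(w_{h-1})+A'(w_h)[w_{h-1}-w_h],$$
$$Y:=A(w_{H_0})+\mathbf 1_{\{H\le M\}}\frac{H(H-1)}{H_0}\,Z_H.\tag{7}$$

**Remark 1 (Role of the Control Variate).** The last term of $Z_h$ has mean zero. It reduces the worst-case size of $Z_h$ from order $1/h$ to order $1/h^2$, which cancels the weight in (7).

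## 4 Assumptions and Main Results

The estimator needs three conditions. For auctions and public projects we will prove them, so Theorem 1 relies on Assumption 1 alone. Unmarked norms are Euclidean or operator norms.

**Assumption 2 (Smooth Components).** The set $D\subset\mathbb R^d$ is open and convex. Each $f(\cdot;\xi)$ is $C^4$ on $D$, with derivatives of orders $1$ to $4$ bounded by $L$. The average $\bar f:=M^{-1}\sum_\xi f(\cdot;\xi)$ is convex.

**Assumption 3 (Barrier).** The integer $\kappa\ge\max\{2,d,L\}$ bounds the dimension of $g$ and the norm of every point of $D$. The function $r$ is $C^4$ and $(1/\kappa)$-strongly convex on $D$, with a known rational minimizer $x_0$. The map $g$ is $C^2$. Call $x\in D$ *safe* if $\|\nabla r(x)\|\le2L$. For every safe $x$, the ball $\mathbb B(x,1/\kappa)$ lies in $D$. On that ball, $\kappa$ bounds the derivatives of $r$ of orders $2$ to $4$ and those of $g$ of orders $0$ to $2$.

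**Assumption 4 (Evaluation).** At rational points of these balls, $g$ and the gradients and Hessians of $r$ and of any $f(\cdot;\xi)$ can be computed to accuracy $2^{-\tau}$. The time is polynomial in $\kappa$, $\ln M$, $\tau$ and the length of the point.

**Theorem 1 (Exactly Truthful Mechanisms).** *Under Assumption 1, combinatorial auctions and combinatorial public projects each admit a mechanism that*

1. *is truthful in expectation;*
2. *has expected welfare at least $(1-1/e)\,\mathrm{OPT}$;*
3. *uses only value queries and fair random bits, and runs in expected polynomial time.*

*Expected payments, and the expected utilities of truthful bidders, are nonnegative.*

**Theorem 2 (Bounded Unbiased Optimizer).** *Under Assumptions 2–4, $r+\bar f$ has a unique minimizer $x^*$ in $D$. There is an absolute constant $C$ such that, for $\delta\in(0,1)$ and $H_0=\min\{M,\lceil2\kappa^C/\delta\rceil\}$:*

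1. *$\mathbb E[Y]=g(x^*)$.*
2. *On every run, $Y$ lies in the affine hull of $g(D)$ and within distance $\delta$ of its convex hull.*
3. *Given the random choices, $Y$ can be computed to accuracy $2^{-\tau}$ in time $\bar H\cdot\mathrm{poly}(\kappa,\ln M,\tau)$, where $\bar H=\min\{H,M\}$ and $\mathbb E[\bar H]\le H_0(2+\ln M)$.*

**Remark 2 (Optimal Ratio).** Any constant ratio above $1-1/e$ is NP-hard for explicit coverage valuations, even without incentive constraints. This holds for auctions (Khot et al., 2008) and for public projects (Feige, 1998).

**Remark 3 (Scope).** As in the lottery-value mechanisms, the time bound holds in expectation. We have not optimized its degree, which is large. Theorem 1 cannot extend to all submodular valuations, by the lower bounds of Dughmi and Vondrák (2011).

## 5 Proof Sketch

The proof has four steps.

1. Reduce **truthfulness and welfare** to exact sampling from $\Lambda(x^*)$.
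2. Show that the **smooth samples** satisfy Assumptions 2–4.
3. Show that the **vanilla solver** is smooth in all weights and exact at the uniform weights.
4. Bound the **MLMC correction** and use the estimate as a lottery.

**Step 1. Truthfulness and Welfare:** The standard convex-rounding argument tolerates our changes to the range.

**Lemma 1.** *Under Assumption 1, every entry of $p(x)$ is at least $\gamma$, and $W$ is concave on $\mathcal X$. A mechanism that draws exactly from $\Lambda(x^*)$ and charges (2) satisfies all the incentive, payment and welfare claims of Theorem 1.*

The proof is in Appendix B.

**Step 2. Smooth Samples:** Each weight $\psi_a$ is at most $1+1/T$, so the product in (3) stays bounded. The square roots in $R$ keep safe points at inverse-polynomial distance from the boundary.

**Lemma 2.** *For (3) and (4), we have $\bar f=-W$. Assumptions 2–4 hold with $L$, $\kappa$ and $\ln M$ polynomial, and the evaluations need only value queries.*

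The proof is in Appendix C.

**Step 3. Vanilla Solver Analysis:** A high-probability bound would not suffice here. A single exceptional subsample could make $Y$ infeasible, and repairing it would introduce bias.

**Lemma 3.** *Under Assumptions 2–4, the following hold with $K=\kappa^C$ for an absolute constant $C$.*

1. *$A$ is a well-defined $C^2$ map from $\mathcal W$ to the convex hull of $g(D)$, and $\|A''(w)[\eta,\eta]\|\le K\|\eta\|_1^2$ for all $w\in\mathcal W$ and $\eta\in\mathbb R^\Xi$.*
2. *$r+\bar f$ has a unique minimizer $x^*\in D$, and $A(w_M)=g(x^*)$.*
3. *If $w$ has $h$ nonzero entries, each a rational of length at most $\tau$, then $A(w)$ is computable to accuracy $2^{-\tau}$ in time $h\cdot\mathrm{poly}(\kappa,\ln M,\tau)$.*

The proof is in Appendix D.

**Step 4. MLMC Estimator Analysis:** Exchangeability makes the means of the $Z_h$ telescope to $A(w_M)-\mathbb E[A(w_{H_0})]$. Taylor's theorem bounds the correction by $2K/H_0$. This gives Theorem 2 (Appendix E). With $\delta=\gamma$, each slot block of $Y$ is a probability vector with the correct mean. Using an independent copy of $Y$ for each slot then gives Theorem 1 (Appendix F).

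## 6 Conclusion

For matroid rank sums, value queries suffice for exact truthfulness at the optimal ratio $1-1/e$. A random optimization horizon removes all sampling bias at polynomial expected cost, and a leave-one-out control variate keeps the estimate feasible. Whether the same guarantees are possible with polynomially many queries on every run is left open.

# Supplementary Materials

## A Pseudocode

**Algorithm 1: Mechanism**

1. Run Algorithm 2 on the reports to obtain $O$.
2. For each $i$, run Algorithm 2 with $v_i$ replaced by zero to obtain $O^{-i}$.
3. Implement $O$ and charge (2).

**Algorithm 2: Exact Allocation**

1. Compute $V$.
2. With probability $1-\varepsilon$, do the following. For each $t\in[T]$, obtain a fresh $Y$ from Algorithm 3 and draw $z_t$ from its $t$-th block. Return the outcome of $z$.
3. Otherwise obtain a fresh $Y$. Return a draw from the fallback with probability equal to the last coordinate of $Y$, and the empty outcome with the remaining probability.

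**Algorithm 3: Bounded MLMC Estimator**

1. Set $H_0$ as in Theorem 2 with $\delta=\gamma$.
2. Draw $H$ as in (6), and draw $\min\{H,M\}$ elements of $\Xi$ without replacement.
3. Return $Y$ from (7). Its digits are computed on demand from these stored choices.

## B Truthfulness and Welfare: Proof of Lemma 1

**Lower bound on probabilities.** For public projects the bound is immediate. In an auction, a bidder receives an item with probability at least $1-e^{-\alpha}\ge\gamma$. By concavity and monotonicity of $y\mapsto1-e^{-y}$, the item is sold with probability at most
$$n\big(1-e^{-1/n-\alpha}\big)\le n\big(1-e^{-1/n}\big)+n\alpha\le1-\frac1{3n}+\frac1{8n}\le1-\gamma.$$
Here we used $1-e^{-y}\le y-y^2/3$ on $[0,1]$.

**Concavity.** In an auction, bidder $i$ receives the items independently, with probabilities $1-\exp(-\alpha-x_{ei})$. In a public project, the $k$ draws have probabilities affine in $x$. In both cases Lemma 5 shows that $W$ is concave. Since $R$ is strictly concave, $x^*$ is unique.

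**Welfare.** For an auction, let $x$ be the indicator of an optimal allocation. Each bidder receives each item of their optimal bundle with probability
$$1-e^{-1-\alpha}\ge1-1/e+\alpha/4=1-1/e+\varepsilon.$$
For a public project, put $x_e=1/k$ on an optimal set and $x_e=0$ elsewhere. Each item of that set is missed with probability at most
$$\Big(1-\frac{1-\varepsilon}k\Big)^k\le\Big(1-\frac1k\Big)^k+\varepsilon\le e^{-1-1/(2k)}+\varepsilon\le\frac1e-\frac1{8k}+\varepsilon=\frac1e-\varepsilon.$$
In both cases Lemma 6 shows that $\Lambda(x)$ has expected welfare at least
$$(1-\varepsilon)(1-1/e+\varepsilon)\,\mathrm{OPT}\ge(1-1/e)\,\mathrm{OPT}.$$
By (1), $\Lambda(x^*)$ does at least as well.

**Incentives.** Fix the others' reports and let $v_i$ be the true valuation of bidder $i$. By (2), that bidder's expected utility is
$$\mathbb E\Big[v_i(O)+\sum_{i'\ne i}v_{i'}(O)\Big]-\mathbb E\Big[\sum_{i'\ne i}v_{i'}(O^{-i})\Big].$$
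The second term does not depend on the bidder's report. Every report produces a lottery in $\{\Lambda(x)\}$, and the truthful report produces one that maximizes the first term. This proves truthfulness.

The second term is the maximum of the others' expected welfare over the same family. Hence the expected payment is nonnegative. Since $v_i\ge0$, the truthful expected utility is nonnegative too. ∎

## C Smooth Samples: Proof of Lemma 2

**Mean.** We have $\beta_a(\pi,y)=1$ for every integer $y\in[Bc_{a-1}+1,Bc_a-1]$. Thus the denominator of $\psi_a$ is at least $B\pi_a-3$. Since $B\pi_a\ge6T$, this denominator is at least $3$, and
$$0\le\psi_a\le\frac1{1-1/(2T)}\le1+\frac1T.$$
By construction, $\psi_a(\pi,\cdot)$ has average $\pi_a$ on $[B]$. The coordinates of a uniform $\xi$ are independent, so $\bar f=-W$. This function is convex by Lemma 1. Also $\ln M=T\ln B$.

**Derivatives.** The denominators are at least $3$, so the derivatives of $\psi_a$ in $\pi$ up to order four are polynomially bounded. The same holds for the derivatives of $p$ on $\mathcal X$. A derivative of order at most four of one product in (3) has at most $T^4$ terms. Each term has at most four differentiated factors, and the other factors multiply to at most $(1+1/T)^T\le e$. So each summand of (3) has polynomially bounded derivatives.

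If $y\notin(Bc_{a-1},Bc_a)$, one factor of $\beta_a$ vanishes together with its first four derivatives. The same is then true of every product containing it. These intervals are disjoint for different $a$. Hence, at any point, at most one word $z$ contributes to $f$ or to its derivatives of order at most four. This proves Assumption 2 with a polynomial $L$.

**Barrier.** Let $x_0$ be the point at which all slacks equal $1/(c+1)$. The slack gradients sum to zero, so $\nabla r(x_0)=0$. The slacks are at most one and include the coordinates, so
$$\nabla^2r=\frac\lambda{4\Gamma}\sum_l\ell_l^{-3/2}\,\nabla\ell_l\nabla\ell_l^\top\succeq\frac\lambda{4\Gamma}I.$$
Let $x$ be safe, with smallest slack $\ell_{\min}$. Using $\|x-x_0\|\le\sqrt\Gamma$ and $\ell_l(x_0)\ge1/\Gamma$,
$$2L\sqrt\Gamma\ge\langle\nabla r(x),x-x_0\rangle=\frac\lambda{2\Gamma}\sum_l\frac{\ell_l(x_0)-\ell_l(x)}{\sqrt{\ell_l(x)}}\ge\frac\lambda{2\Gamma}\Big(\frac1{\Gamma\sqrt{\ell_{\min}}}-\Gamma\Big).$$
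Therefore $\ell_{\min}\ge E^{-2}$, where $E:=\Gamma^2+4L\Gamma^{5/2}/\lambda$ is polynomial. Slack gradients have norm at most $\sqrt\Gamma$. Within distance $1/(2E^2\sqrt\Gamma)$ of $x$, all slacks are thus at least $1/(2E^2)$. The required derivatives of $r$ and $g$ are polynomially bounded there. Assumption 3 follows for a large enough polynomial $\kappa$, which we also take to exceed the bit length of the values.

**Evaluation.** The maps $p,r,g$ and their derivatives involve only arithmetic, exponentials and square roots on these ranges. To evaluate derivatives of $f(\cdot;\xi)$, approximate $p(x)$ by rational probability vectors with entries at least $\gamma/2$. At these vectors, find the contributing word $z$, if there is one, and obtain $u(z)$ with $n$ value queries. The first two derivatives of (3) with respect to the probability vectors are then explicit rational numbers. They are Lipschitz in those vectors with a polynomial constant, by the derivative bounds above. The chain rule gives Assumption 4. ∎

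## D Vanilla Solver Analysis: Proof of Lemma 3

For $w\in\mathcal W$, the derivatives of $\sum_\xi w_\xi f(\cdot;\xi)$ of orders $1$ to $4$ are bounded by $2L$. Thus every stationary point of any $G_j(\cdot;w)$ is safe. Within distance $1/\kappa$ of such a point, the derivatives of every $G_j$ of orders $2$ to $4$ are bounded by $3\kappa$.

**The curvature test.** For a symmetric matrix $Q$,
$$\Theta(Q)<1\ \Longrightarrow\ \|N(Q)\|<1\ \Longrightarrow\ Q\succeq\frac I{2\kappa}.\tag{8}$$
If $I/\kappa\preceq Q\preceq3\kappa I$, the eigenvalues of $N(Q)$ lie in $[0,1-1/(6\kappa^2)]$. In that case
$$\Theta(Q)\le d\,e^{-s/(3\kappa^2)}\le\kappa e^{-4\kappa}\le\tfrac14.\tag{9}$$

**The iterates are stationary points.** The point $x_0$ is stationary for $G_0$. Suppose $x_j$ is stationary for $G_j$ and $\theta_j<1$. By (8), on $\mathbb B(x_j,\rho)$,
$$\nabla^2G_{j+1}\succeq\Big(\frac1{2\kappa}-3\kappa\rho-\frac{2\kappa}J\Big)I\succeq\frac I{4\kappa}.\tag{10}$$
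So $x_{j+1}$ is unique. Moreover $\|\nabla G_{j+1}(x_j)\|\le2\kappa/J$. Strong convexity and the optimality of $x_{j+1}$ on the ball give
$$\|x_{j+1}-x_j\|\le4\kappa\cdot\frac{2\kappa}J\le\frac\rho4.\tag{11}$$
Thus $x_{j+1}$ is interior to the ball, and it is the only stationary point of $G_{j+1}$ there. Hence $A$ is well defined. By (5), its values lie in the convex hull of $g(D)$.

**Exactness.** At $w=w_M$, every $G_j$ is $(1/\kappa)$-strongly convex on $D$. By (9), every $\theta_j\le1/4$, so there is no abort and $\chi=1$. The stationary point $x_J$ is the unique minimizer of $G_J=r+\bar f$. This proves part 2.

**Differentiability.** Let $U_0=\mathcal W$ and $U_{j+1}=\{w\in U_j:\theta_j(w)<1\}$. We claim that $U_j$ is open and that $x_j$ is $C^2$ on it. This is clear for $j=0$.

If the claim holds for $j$, then $\theta_j$ is $C^2$ and $U_{j+1}$ is open. At $w\in U_{j+1}$, (10) and the implicit function theorem give a local $C^2$ branch of stationary points of $G_{j+1}$ through $x_{j+1}(w)$. For $w'$ near $w$, this branch lies in $\mathbb B(x_j(w'),\rho)$, by (11) and continuity. By uniqueness it equals $x_{j+1}(w')$. The claim follows, and $A$ is $C^2$ on $U_J$.

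If $w\notin U_J$, there is $j<J$ with $w\in U_j$ and $\theta_j(w)\ge1$. On a neighborhood of $w$ we have $\theta_j>1/2$, so the solver either aborts or has $\chi=0$. Thus $A$ is constant on that neighborhood. Hence $A$ is $C^2$ on all of $\mathcal W$, and it remains to bound its derivatives on $U_J$.

**Derivative bounds.** Fix $w\in U_J$ and a direction $\eta$ with $\|\eta\|_1=1$. Dots denote derivatives along $\eta$. Put $F_j=(j/J)\sum_\xi\eta_\xi f(\cdot;\xi)$ and $Q_j=\nabla^2G_j(x_j;w)$. By (10), or by Assumption 3 when $j=0$, we have $\|Q_j^{-1}\|\le4\kappa$. Differentiating $\nabla G_j(x_j;w)=0$ twice gives
$$Q_j\dot x_j=-\nabla F_j,\qquad Q_j\ddot x_j=-\nabla^3G_j[\dot x_j,\dot x_j]-2\nabla^2F_j\,\dot x_j.$$
Hence $\|\dot x_j\|\le4\kappa^2$ and $\|\ddot x_j\|\le200\kappa^6$. These bounds come from stationarity at step $j$ alone, so they do not compound over $j$. Next,
$$\dot Q_j=\nabla^3G_j[\dot x_j]+\nabla^2F_j,\qquad\ddot Q_j=\nabla^4G_j[\dot x_j,\dot x_j]+\nabla^3G_j[\ddot x_j]+2\nabla^3F_j[\dot x_j].$$
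This gives $\|\dot Q_j\|\le13\kappa^3$ and $\|\ddot Q_j\|\le700\kappa^7$. For $j<J$, (8) gives $\|N(Q_j)\|<1$, and the denominator of $N$ exceeds one. Therefore
$$|\dot\theta_j|\le2sd\|\dot Q_j\|,\qquad|\ddot\theta_j|\le4s^2d\|\dot Q_j\|^2+2sd\|\ddot Q_j\|.$$
So the $J$ factors of $\chi$ lie in $[0,1]$ and have first and second derivatives bounded by some $P=\kappa^{O(1)}$. It follows that $|\dot\chi|\le JP$ and $|\ddot\chi|\le JP+J^2P^2$. Applying the product and chain rules to (5), with the bounds on $g$, gives $\|\ddot A\|\le\kappa^C$. This proves part 1.

**Computation.** Suppose $w\in U_{j+1}$ and we know $x_j$ to within $\rho/8$. By (11), our approximation lies in $\mathbb B(x_{j+1},\rho/2)\subset\mathbb B(x_j,\rho)$. On the smaller ball, the map
$$x\mapsto x-\frac{\nabla G_{j+1}(x;w)}{3\kappa}$$
fixes $x_{j+1}$ and, by (10), contracts by the factor $1-1/(12\kappa^2)$. If each step has numerical error at most $\zeta\le\rho/(24\kappa^2)$, the iterates stay in that ball. After $t$ steps their error is at most $\rho e^{-t/(12\kappa^2)}+12\kappa^2\zeta$. Thus $x_{j+1}$ is computable to accuracy $2^{-\tau'}$ in time $h\cdot\mathrm{poly}(\kappa,\ln M,\tau')$, and errors do not accumulate over $j$.

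On the matrices that occur, $\Theta$ has Lipschitz constant $2^{O(s)}$. So we can compute each $\theta_j$ to any required accuracy, and in particular to within $1/8$, using $O(s)$ additional bits. If the computed value exceeds $3/4$, then $\theta_j>1/2$ and $A(w)=g(x_0)$, so we stop. Otherwise $\theta_j<1$ and we may continue. At the end we evaluate (5), which is Lipschitz in $x_J$ and the $\theta_j$ with a polynomial constant. This proves part 3. ∎

## E MLMC Estimator Analysis: Proof of Theorem 2

Lemma 3 gives existence and uniqueness of $x^*$. If $H_0=M$, then $Y=A(w_M)$ and all claims follow from that lemma. Assume $H_0<M$.

**Mean.** Given the set $\{\xi_1,\dots,\xi_h\}$, its last-drawn element is uniform in it. Hence $\mathbb E[w_{h-1}\mid w_h]=w_h$. The linear map $A'(w_h)$ depends only on $w_h$, so
$$\mathbb E[Z_h]=\mathbb E[A(w_h)]-\mathbb E[A(w_{h-1})].$$
The horizon is independent of the draws. By (6) and Lemma 3,
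$$\mathbb E[Y]=\mathbb E[A(w_{H_0})]+\sum_{h=H_0+1}^M\mathbb E[Z_h]=A(w_M)=g(x^*).$$

**Range.** We have $\|w_{h-1}-w_h\|_1=2/h$, and $-Z_h$ is the first-order Taylor remainder of $A$ at $w_h$. Thus $\|Z_h\|\le2K/h^2$. On every run,
$$\|Y-A(w_{H_0})\|\le2K/H_0\le\delta.$$
The point $A(w_{H_0})$ lies in the convex hull of $g(D)$. Differences and derivatives of $A$ are parallel to the affine hull of $g(D)$, so $Y$ lies in that affine hull.

**Cost.** For $H_0<h\le M$ we have $\mathbb P(H\ge h)=H_0/(h-1)$. Summing gives $\mathbb E[\bar H]\le H_0(2+\ln M)$.

For $0<\zeta\le1$, the difference quotient
$$\frac{A\big(w_h+\zeta(w_{h-1}-w_h)\big)-A(w_h)}\zeta$$
is within $2K\zeta$ of the derivative in $Z_h$. The weight in (7) is at most $M^2$. Taking $\zeta$ of order $2^{-\tau}/(KM^2)$, we therefore need only four evaluations of $A$. Each has support at most $\bar H$ and needs $O(\tau+\ln M+\ln K)$ bits of accuracy. Part 3 of Lemma 3 completes the proof. ∎

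## F Proof of Theorem 1

By Lemma 2, Theorem 2 applies with $\delta=\gamma\le1/4$. The minimizer of $r+\bar f=-(W+\lambda R)$ on $D$ also minimizes it on $\mathcal X$, by continuity. So it is the point $x^*$ of Section 2.2.

**Exact law.** In every point of $g(D)$, each slot block sums to one and has entries at least $\gamma$, by Lemma 1. The last coordinate lies in $[1/4,1/2]$. By part 2 of Theorem 2, each slot block of $Y$ is a probability vector and its last coordinate lies in $[0,1]$. Thus Algorithm 2 is well defined.

A symbol drawn from the $t$-th block $Y_t$ has unconditional law $\mathbb E[Y_t]=p_t(x^*)$. Different slots use independent copies of $Y$, so $z$ has exactly the product law $p(x^*)$. Likewise, the fallback is used with probability exactly $\varepsilon(1+R(x^*))/4$. Algorithm 2 therefore draws from $\Lambda(x^*)$. Lemma 1 now gives every claim except the time bound.

**Running time.** Rational coins and uniform integers are generated from fair bits by rejection. The horizon and the draws without replacement take expected time $\bar H\cdot\mathrm{poly}(\ln M)$ given $\bar H$, using a Fisher–Yates shuffle that stores only displaced entries.

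To draw from a block of $Y$, compare a uniform $U\in[0,1]$ with its partial sums. At round $\tau$, reveal $\tau$ bits of $U$ and compute $Y$ to accuracy $2^{-\tau}$. Stop when the comparison is certain. Conditionally on the choices defining $Y$, the probability of continuing past round $\tau$ is $O(q^22^{-\tau})$. The draw is exact, and by part 3 of Theorem 2 its conditional expected time is $\bar H$ times a polynomial. The last coordinate is handled in the same way.

Finally, $\mathbb E[\bar H]$ is polynomial, and the mechanism uses at most $(n+1)T$ copies of $Y$. ∎

## G Technical Lemmas

Lemmas 4 and 5 are due to Dughmi, Roughgarden and Yan (2011) and Dughmi (2011), and Lemma 6 is standard. We include their short proofs.

**Lemma 4 (Matroid Rank Sums).** *Nonnegative combinations of matroid rank functions satisfy Assumption 1.*

*Proof.* The conditions are preserved by nonnegative combinations. A rank function $v$ is monotone and submodular, with $v(\emptyset)=0$. Contract $S$, treating its elements as loops. Then $\Delta_Sv(e,e')=-1$ if $e$ and $e'$ are non-loops in the same parallel class, including the case $e=e'$. All other entries are zero. Thus $\Delta_Sv=-\sum_P\mathbf 1_P\mathbf 1_P^\top\preceq0$, where $P$ ranges over the parallel classes. ∎

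**Lemma 5 (Concavity).** *Suppose $\Delta_Sv\preceq0$ for all $S$. Then $\mathbb E[v(S)]$ is concave in $y\in\mathbb R^m_{\ge0}$ in each of the following cases.*

1. *$S$ contains each item $e$ independently with probability $1-\exp(-y_e)$.*
2. *$\sum_ey_e\le1$, and $S$ is the set of items named in $k$ independent draws, each naming $e$ with probability $y_e$ and otherwise nothing.*

*Proof.* In case 1, $S$ is the support of a vector $X$ of independent Poisson counts with means $y_e$. For bounded $\varphi$, we have $\partial_e\mathbb E[\varphi(X)]=\mathbb E[\varphi(X+\mathbf 1_e)-\varphi(X)]$. Applying this twice shows that the Hessian is $\mathbb E[\Delta_Sv]$.

In case 2, the expectation is affine in the law of each draw. For $k\ge2$ its Hessian is $k(k-1)\,\mathbb E[\Delta_{S'}v]$, where $S'$ comes from $k-2$ draws. For $k=1$ the Hessian is zero. ∎

**Lemma 6 (Marginals).** *Let $v$ be monotone and submodular with $v(\emptyset)=0$. If a random set $S$ contains each element of $S^*$ with probability at least $\mu$, then $\mathbb E[v(S)]\ge\mu\,v(S^*)$.*

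*Proof.* Order $S^*$, and let $a_e\ge0$ be the marginal value of $e$ given its predecessors in $S^*$. Then $\sum_ea_e=v(S^*)$. Monotonicity and submodularity give $v(S)\ge\sum_{e\in S\cap S^*}a_e$. Taking expectations proves the claim. ∎
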